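# The Price of Unbiasedness for Number of Walks and Katz Centrality under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Betzer, Suppakitpaisarn and Hillebrand estimate walk counts and Katz centrality under edge local differential privacy (LDP) with a clipping step, which biases the result. We ask whether any protocol, with any number of rounds, can avoid the bias. On large graphs of bounded degree, we show that the optimal standard deviation of an unbiased estimator of the number of length-$k$ walks from a node is $\Theta(k^{1/3}/\epsilon)^k$. Consequently, a centrality with generating function $f$ has unbiased estimators of bounded variance at every privacy level exactly when $f$ is entire and $\log f(x)=o(x^3)$. Total communicability meets this condition and Katz centrality does not. For Katz centrality on $n$ nodes, the optimal unbiased estimator has standard deviation $n^{\Theta(n)}$, while a trusted curator achieves $O(1)$. We also determine the bias–variance trade-off up to constants in the exponent, and show that the logarithmic blow-up of the unclipped algorithm is unavoidable when no degree bound is assumed.

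## 1 Introduction

Many measures of influence in a social network are weighted counts of the walks that leave a node. The best known is Katz centrality [16]. Under edge LDP [20], such a count must be assembled from randomized messages, each sent by a user who sees only their own neighbors.

Betzer et al. [4] gave a multi-round algorithm for this task. In each round, every user sums the values published by their neighbors and adds Laplace noise. The resulting walk counts are unbiased. However, even on the graph with no edges, the expected noise scale after $k$ rounds is

$$(k/\epsilon)^k\,H_n^{\,k-1}, \tag{1}$$

where $\epsilon$ is the budget of one user and $H_n$ is the $n$-th harmonic number [4, Section 4.3]. They therefore clip the published values and accept a bias.

Formula (1) describes a single algorithm. It leaves open whether the factors $k^k$ and $H_n^{k-1}$ come from that algorithm or from unbiasedness itself. The distinction matters when estimates are averaged over many networks or releases, because averaging reduces variance and leaves bias in place.

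### 1.1 Our Contribution

This paper answers the following question.

> Which walk-based centralities can be published without bias under edge LDP, and at what variance?

All our lower bounds allow arbitrary interaction.

**Number of walks.** With a degree bound, the factor $H_n^{k-1}$ disappears and $k^k$ can be replaced by $k^{k/3}$. We give the algorithm in Section 3 and analyze it in Section 4.1. In Section 4.2 we prove that the exponent $1/3$ is optimal. This yields an exact criterion for a centrality to have unbiased estimators whose variance does not grow with $n$.

**Katz centrality.** Every unbiased estimator has mean absolute error at least $n^{n/4}e^{-O(n)}$ on every bounded-degree graph. If bias $\beta$ is allowed, the optimal standard deviation is $\exp(\Theta(\ell\log\ell))$, where $\ell=\min\{n,\ln(1/\beta)\}$. Both results are in Section 4.3.

**Other graph classes.** Without a degree bound, the factor $H_n^{k-1}$ in (1) is optimal for each fixed $k$ and $\epsilon$ (Section 4.4). For directed graphs, the exponent $1/3$ becomes $1/2$ (Section 4.5).

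The exponent $1/3$ arises because three users know each node of a walk: the node itself, its predecessor and its successor. In the algorithm, one correct guess of a node's position tells all three when to spend their budgets. In the lower bound, each node appears in three likelihood ratios, which leads to Hölder's inequality with exponent three.

### 1.2 Related Works

Hu, Wang and Dong [13] use unclipped aggregation to estimate the total number of walks without bias, and extend it to acyclic patterns. Chen and Peng [8] determine the error for counting any fixed pattern up to logarithmic factors. They prove lower bounds under arbitrary interaction, as Eden et al. [10] did for triangles. These works treat the size of the pattern as a constant, and their lower bounds do not concern bias. Katz centrality involves walks of every length, so the growth in $k$ is decisive for us.

Unbiased private estimation has been studied for means [14, 18], in connection with instance optimality [2], and through post-processing [12]. We know of no earlier lower bound that separates biased from unbiased estimation of walk counts or centralities.

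Several of our tools are borrowed. Drawing correlated noise in advance and multiplying online answers by it is due to Ohrimenko, Wirth and Wu [19], who build on [6]. They control the mean of each answer. A walk can revisit a user, so we must control all multilinear moments, which we do with an imaginary Riesz product in the manner of Salem and Zygmund [22]. Guessing positions is a form of color-coding [1], also used in [13].

The lower bounds combine the Chapman–Robbins argument [7] with the product structure of transcripts (see, e.g., [17]). The Hölder step is a case of Finner's inequality [11]. Hadamard's inequality was used by Derksen [9] to compute the nuclear norm of the determinant tensor, and graphs formed from two matchings are a classical hard instance in communication complexity [21].

## 2 Preliminaries

### 2.1 Notations

Graphs have node set $[n]$, and are simple and undirected except in Section 4.5. The neighbors of $u$ form the set $\eta(u)$. We write $\mathbb G_{n,D}$ for the graphs of maximum degree at most $D$, and $G_0$ for the graph with no edges.

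Throughout, $0<\epsilon\le1$. The letters $C$ and $C_1$ denote absolute constants. We write $\mathbb T$ for the complex unit circle and $\iota=\sqrt{-1}$. Densities on $\mathbb T^I$ are taken with respect to the uniform distribution.

### 2.2 Local Differential Privacy for Graphs

User $u$ holds a list $a_u\subseteq[n]$, which equals $\eta(u)$ when the input is a graph. A *protocol* is a sequence of steps $t=1,2,\dots$, in each of which the server or one user publishes a message. A user's message may depend on their list, their private randomness and memory, and all earlier messages.

Simultaneous messages are listed one after another. Blank messages are allowed, so we may assume that the order of speakers is fixed. An *estimator* is a protocol together with a function of its transcript.

**Definition 2.1 ($\epsilon$-edge LDP [20]).** A protocol is $\epsilon$-edge LDP if, for all lists $a_1,\dots,a_n$, adding or removing one element of one list changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

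All estimators below are $\epsilon$-edge LDP unless stated otherwise. Privacy is required on all inputs, even when accuracy is required only on $\mathbb G_{n,D}$. The privacy parameter of the algorithm in [4] counts both endpoints of an edge and equals our $2\epsilon$.

### 2.3 Likelihood Ratios

Let $\mathbb P_0$ and $\mathbb E_0$ refer to a run on $G_0$, let $\|\cdot\|_2$ be the norm of $L^2(\mathbb P_0)$, and let $\mathcal F_t$ be generated by the first $t$ messages.

The users' private randomness is independent. Hence, on input $(a_1,\dots,a_n)$, the density of the first $t$ messages with respect to $\mathbb P_0$ is a product $\prod_u L_u^t(a_u)$. Here $L_u^0(a)=L_u^t(\emptyset)=1$, and $L_u^t(a)$ changes only at steps where $u$ speaks. Privacy gives

$$e^{-\epsilon|a|}\le L_u^t(a)\le e^{\epsilon|a|}. \tag{2}$$

We write $L_u=L_u^\infty$. The density of the whole transcript on a graph $G$ is $\Lambda_G=\prod_uL_u(\eta(u))$.

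For $U\subseteq[n]$, a *$U$-process* is a linear combination of processes of the form $\prod_{u\in U}L_u^t(a_u)$. Each such product is the density process of some input. So every $U$-process is a bounded $\mathbb P_0$-martingale.

**Lemma 2.2.** Let $X_1,\dots,X_r$, with $r\ge1$, be $U_j$-processes for pairwise disjoint sets $U_j$. For any stopping times $\tau\le\tau'$, possibly infinite,
$$\mathbb E_0\Big[\prod_{j}\big(X_j^{\tau'}-X_j^{\tau}\big)\,\Big|\,\mathcal F_\tau\Big]=0 .$$

*Proof.* For each $J\subseteq[r]$, the product $\prod_{j\in J}X_j$ is a $(\bigcup_{j\in J}U_j)$-process and hence a bounded martingale. Expanding and applying optional stopping gives $\prod_jX_j^\tau\cdot\sum_{J}(-1)^{r-|J|}=0$. ∎

### 2.4 Number of Walks and Katz Centrality

Let $P^{(k)}[v]$ be the number of walks of length $k$ that start at $v$. These are called paths in [4]. A power series $f(x)=\sum_{k\ge1}c_kx^k$ with $c_k\ge0$ defines the centrality

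$$F[v]=\sum_{k\ge1}c_kP^{(k)}[v].$$

Whenever we work on $\mathbb G_{n,D}$ we assume $f(D)<\infty$. The choice $c_k=\alpha^k$ gives $Katz[v]$. The choice $c_k=1/k!$ gives total communicability [3], up to an additive constant.

An estimator $\widetilde F$ of $F[v]$ has *bias at most $\beta$* on a class of graphs if $|\mathbb E_G\widetilde F-F_G[v]|\le\beta$ for all $G$ in the class. It is *unbiased* if this holds with $\beta=0$. All our lower bounds start from the following identity.

**Lemma 2.3.** Let $\mu$ be a signed measure on graphs with total mass zero, and let $\Phi=\sum_G\mu(G)\Lambda_G$. If $\widetilde F$ has bias at most $\beta$ on the support of $\mu$, then for every real $a$,
$$\Big|\sum_G\mu(G)F_G[v]\Big|-\beta\sum_G|\mu(G)|\;\le\;\mathbb E_0\big[\,|\widetilde F-a|\,|\Phi|\,\big].$$
In particular, if $\beta=0$, then $|\sum_G\mu(G)F_G[v]|\le\|\Phi\|_2\sqrt{\mathrm{Var}_{G_0}\widetilde F}$.

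*Proof.* We have $\sum_G\mu(G)\,\mathbb E_G\widetilde F=\mathbb E_0[(\widetilde F-a)\Phi]$. For the last claim, take $a=\mathbb E_0\widetilde F$ and apply Cauchy–Schwarz. ∎

## 3 Our Estimator of the Number of Walks

The algorithm passes unit complex numbers backwards along random walks. Each user multiplies the number they receive by a noise variable and publishes the product. Privacy will hold because each user's whole noise vector is nearly uniform. Unbiasedness will hold because we prescribe its moments.

Set $\rho=\epsilon/80$.

**Lemma 3.1.** Let $I$ be a finite set and let $\gamma\in\mathbb R^I$ satisfy $\sum_\lambda\gamma[\lambda]^2\le1$. There is a probability density $h_\gamma$ on $\mathbb T^I$ such that $|h_\gamma-1|\le\epsilon/5$ and, for $s\sim h_\gamma$ and every $S\subseteq I$,
$$\mathbb E\prod_{\lambda\in S}s[\lambda]=\prod_{\lambda\in S}\rho\,\gamma[\lambda].$$

*Proof.* Write $s^S=\prod_{\lambda\in S}s[\lambda]$, and let
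$$R(s)=\prod_{\lambda\in I}\big(1+2\iota\,\gamma[\lambda]\,\mathrm{Re}\,s[\lambda]\big).$$
Then $|R|^2\le\prod_\lambda(1+4\gamma[\lambda]^2)\le e^4$, and $\int R(s)\,s^S\,ds=\prod_{\lambda\in S}\iota\gamma[\lambda]$.

For $j\ge1$, define $R_j(s)=\int_{\mathbb T}R(\zeta s)\,\zeta^j\,d\zeta$, so that $|R_j|\le e^2$. The substitution $s\mapsto\bar\zeta s$ gives
$$\int R_j\,s^S\,ds=\mathbf 1[\,j=|S|\,]\prod_{\lambda\in S}\iota\gamma[\lambda],\qquad\int\overline{R_j}\,s^S\,ds=0 .$$
Now take $h_\gamma=1+2\,\mathrm{Re}\sum_{j\ge1}(-\iota\rho)^jR_j$. It has integral one and the stated moments, and $|h_\gamma-1|\le2e^2\rho/(1-\rho)\le\epsilon/5$. ∎

Lemma 3.1 with equal coefficients loses a factor of $\sqrt k$ at each step of the walk. To do better, we let users guess their positions.

**Positions.** Number the first $k$ nodes of a walk by the positions $0,\dots,k-1$, and let $m=\lfloor k/3\rfloor$. The positions in $\mathcal C=\{1,4,\dots,3m-2\}$ are *centers*. If $i\in\mathcal C$, then $i-1$ is a *left* position and $i+1$ is a *right* position. The remaining positions, of which there are at most two, are *spare*.

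**Labels.** At a right position, each user publishes one message for every $x\in[n]$. At any other position, each user publishes a single message. Accordingly, we define the label $\lambda(i,x)$ to be $(i,x)$ if $i$ is a right position, and $i$ otherwise.

**Parameters.** For $1\le j\le m$, define $p_j$, $\kappa$ and $w_j>0$ by
$$p_j=\frac{2^{-j}}{(1-2^{-m})\binom mj},\qquad\kappa=\frac{\rho}{8eDm},\qquad\rho\,p_j\,w_j^{2j}=\kappa^j. \tag{3}$$
Since $p_j\ge(j/2em)^j$ and $\rho\le1$, we have
$$w_j^2\le\frac{\kappa}{\rho}\cdot\frac{2em}{j}=\frac1{4Dj}. \tag{4}$$
Finally, let $B_k=(2D/\rho)^k(eDm)^m$. If $m=0$, everything that concerns centers is omitted and $B_k=(2D/\rho)^k$.

---

**Algorithm 1.** Unbiased estimation of $P^{(k)}$ under $\epsilon$-edge LDP.

**Input:** graph $G$, degree bound $D$, length $k$, budget $\epsilon$.

1. **[Server]** Independently for each node $x$, draw and publish a nonempty set $T_x\subseteq\mathcal C$. Each set of size $j$ has probability $p_j$.
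2. **[User $u$]** Discard all but the first $D$ elements of $\eta(u)$. Independently for each position $i$, privately draw $y_{u,i}$. It equals each neighbor with probability $1/D$, and equals $\bot$ otherwise.
3. **[User $u$]** Define $\gamma_u$ on the non-center labels as follows, with all other entries zero.
   - For left $i$: $\gamma_u[i]=w_{|T_y|}$ if $y=y_{u,i}\ne\bot$ and $i+1\in T_y$.
   - For right $i$: $\gamma_u[(i,x)]=w_{|T_x|}$ if $x\in\eta(u)$ and $i-1\in T_x$.
   - For spare $i$: $\gamma_u[i]=1/2$.
4. **[User $u$]** Privately draw a noise vector $s_u$. Its non-center coordinates have density $h_{\gamma_u}$. Independently, its center coordinates have density $1+2\rho\,\mathrm{Re}\prod_{i\in T_u}s[i]$.
5. **For** $i=k-1,\dots,0$, **[User $u$]** sets $y=y_{u,i}$ and
$$r_{u,i}=\begin{cases}\text{a fresh uniform element of }\mathbb T&\text{if }y=\bot,\\ 1&\text{if }y\ne\bot\text{ and }i=k-1,\\ z_y[\lambda(i+1,u)]&\text{otherwise,}\end{cases}$$
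and publishes $z_u[\lambda]=s_u[\lambda]\,r_{u,i}$ for every label $\lambda$ of position $i$.
6. **[Server]** Return $\widetilde P^{(k)}[v]=B_k\,\mathrm{Re}\,z_v[0]$ for every $v$.

---

Line 4 is well defined. A neighbor $x$ accounts for at most $|T_x|$ left labels and $|T_x|$ right labels, so (4) gives
$$\sum_\lambda\gamma_u[\lambda]^2\le\sum_{x\in\eta(u)}2|T_x|\,w_{|T_x|}^2+\frac12\le1 .$$

**Theorem 3.2.** Algorithm 1 is $\epsilon$-edge LDP.

*Proof.* Fix the public sets $T_x$. For the moment, also fix all choices $y_{u,i}$ and all fresh uniform elements.

Each published coordinate is a noise coordinate rotated by a function of earlier messages. The map from noise to messages therefore preserves the uniform measure. So the transcript has density $\prod_ug_u(z_u\bar r_u)$, where $g_u$ is the density of $s_u$ and $r_u$ is the vector of rotations. By Lemma 3.1 and $2\rho\le\epsilon/5$, each $g_u$ takes values in $[(1-\epsilon/5)^2,(1+\epsilon/5)^2]$.

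Now average over the private choices, which are independent across users. The density remains a product with one factor per user. The factor of $u$ depends only on $a_u$ and the transcript, and lies in the same interval. Changing $a_u$ thus changes the density by a factor of at most $\big(\frac{1+\epsilon/5}{1-\epsilon/5}\big)^2\le e^\epsilon$. ∎

## 4 Theoretical Analysis

### 4.1 Bias and Variance of Algorithm 1

#### 4.1.1 Main Theorem

**Theorem 4.1.** For every $k\ge1$, every $G\in\mathbb G_{n,D}$ and every node $v$,
$$\mathbb E\,\widetilde P^{(k)}[v]=P^{(k)}[v]\qquad\text{and}\qquad\big|\widetilde P^{(k)}[v]\big|\le B_k\le\left(\frac{160\,D^{4/3}k^{1/3}}{\epsilon}\right)^{k}.$$

The bound holds with probability one and does not involve $n$. The estimator is exactly unbiased on graphs with short cycles too, where a walk may pass through one user many times.

#### 4.1.2 Proof

The bound follows from $|z_v[0]|=1$ and $em\le k$. It remains to compute the mean.

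Let $u_0=v$ and $u_{i+1}=y_{u_i,i}$. If this sequence reaches $\bot$, then $z_v[0]$ has an independent uniform factor and its conditional mean is zero. Otherwise $u_0,\dots,u_k$ is a walk. Each walk of length $k$ from $v$ occurs with probability $D^{-k}$, independently of the sets $T_x$. On this event,
$$z_v[0]=\prod_{i=0}^{k-1}s_{u_i}[\lambda(i,u_{i-1})],$$
where the first label is $0$. The $k$ labels are distinct, even if users repeat.

Condition on all $y_{u,i}$ and all $T_x$, and let $S_x=\{i\in\mathcal C:u_i=x\}$. If $S_x\neq\emptyset$, the center coordinates of $x$ contribute
$$\mathbb E\prod_{i\in S_x}s_x[i]=\rho\,\mathbf 1[T_x=S_x].$$
Suppose that $T_x=S_x$ for all such $x$. Consider a center $i$ with $u_i=x$. Both $u_{i-1}$ and $u_{i+1}$ are neighbors of $x$, and Line 3 gives
$$\gamma_{u_{i-1}}[i-1]=\gamma_{u_{i+1}}[(i+1,x)]=w_{|S_x|}.$$
By Lemma 3.1, the non-center coordinates then contribute $\rho^{k-m}\,2^{-(k-3m)}\prod_xw_{|S_x|}^{2|S_x|}$, where the product is over $x$ with $S_x\ne\emptyset$.

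Average over the sets $T_x$ and use (3) together with $\sum_x|S_x|=m$. The mean of $z_v[0]$ given the walk is
$$\rho^{k-m}\,2^{-(k-3m)}\prod_{x}\rho\,p_{|S_x|}\,w_{|S_x|}^{2|S_x|}=\rho^{k-m}\,2^{-(k-3m)}\kappa^m=\frac{D^k}{B_k}.$$
This value is the same for all walks. Hence $\mathbb E\,z_v[0]=P^{(k)}[v]/B_k$. ∎

### 4.2 Variance of Any Unbiased Estimator

#### 4.2.1 Theorems

**Theorem 4.2.** Let $k\ge3$ and $n\ge(k/\epsilon)^{3k}$. Every estimator $\widetilde F$ of $F[v]$ that is unbiased on $\mathbb G_{n,2}$ satisfies
$$\sqrt{\mathrm{Var}_{G_0}\widetilde F}\;\ge\;c_k\left(\frac{k^{1/3}}{C\epsilon}\right)^k.$$

Take $f(x)=x^k$ and compare with Theorem 4.1. For fixed $D\ge2$ and large $n$, the optimal standard deviation for $P^{(k)}[v]$ is $\Theta(k^{1/3}/\epsilon)^k$. The two bounds also decide which centralities can be published without bias.

**Theorem 4.3.** Fix $D\ge2$ and $f\neq0$. The following are equivalent.

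1. For every $\epsilon\in(0,1]$, there are estimators of $F[v]$ that are unbiased on $\mathbb G_{n,D}$ and whose variance on $\mathbb G_{n,D}$ is bounded independently of $n$.
2. $k^{1/3}c_k^{1/k}\to0$.
3. $f$ is entire and $\log f(x)=o(x^3)$ as $x\to+\infty$.

Thus $e^x-1$ and $e^{x^2}-1$ satisfy the conditions, while $e^{x^3}-1$ does not. Katz centrality fails them for every $\alpha>0$.

#### 4.2.2 Proofs

*Proof of Theorem 4.2.* We compare a random path of length $k$ from $v$ with one of length $k-1$. The idea is that information about the last edge can reach $v$ only if the users on the path act in order, from the far end inwards.

Let $N=n-1$ and $u_0=v$. Let $u_1,\dots,u_k$ be independent and uniform in $[n]\setminus\{v\}$. Angle brackets $\langle\cdot\rangle$ denote averages over random nodes with the transcript held fixed. Define
$$\begin{aligned}
X_0^t&=L^t_v(\{u_1\}),\\
X_i^t&=L^t_{u_i}(\{u_{i-1},u_{i+1}\})\qquad(1\le i\le k-2),\\
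X_{k-1}^t&=L^t_{u_{k-1}}(\{u_{k-2},u_k\})\,L^t_{u_k}(\{u_{k-1}\})-L^t_{u_{k-1}}(\{u_{k-2}\}).
\end{aligned}$$
We have $X_{k-1}^0=0$, and $X_i^0=1$ for $i<k-1$. By (2),
$$|X_i^t-X_i^0|\le e^{3\epsilon}-e^{-\epsilon}\le K:=20\epsilon .$$

When the $u_i$ are distinct, $\prod_iX_i^\infty=\Lambda_G-\Lambda_{G'}$, where $G$ is the path $u_0u_1\cdots u_k$ and $G'$ is $G$ without its last edge. Also $F_G[v]-F_{G'}[v]\ge c_k$. Let $\Phi$ be the average of $\prod_iX_i^\infty$ over distinct tuples. By Lemma 2.3, it suffices to prove
$$\|\Phi\|_2\le(C\epsilon)^kk^{-k/3}. \tag{5}$$
We work with the unrestricted average $\Psi=\langle\prod_iX_i^\infty\rangle$, which satisfies $|\Phi-\Psi|\le40^kk^2/N$.

**Step 1: cutting time into $k$ blocks.** Let $Y^t=L_w^t(\{x,y\})-1$, where $x,w,y$ are independent and uniform in $[n]\setminus\{v\}$. Let $Q^t=\langle(Y^t)^2\rangle$. Then $Q^0=0$ and $Q^t\le K^2$. At most one user speaks in each step, so $|Q^t-Q^{t-1}|\le K^2/N$.

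Define stopping times $\tau_0=0$, $\tau_k=\infty$, and
$$\tau_b=\inf\{t:Q^t\ge bK^2/k\}\qquad(1\le b<k).$$
They do not depend on the random nodes. Since $N\ge k$, we have $Q^{\tau_b}-Q^{\tau_{b-1}}\le2K^2/k$.

For any process $X$, write $\delta_0X=X^0$ and $\delta_bX=X^{\tau_b}-X^{\tau_{b-1}}$ for $1\le b\le k$. Then $|\delta_bX_i|\le2K$ for $b\ge1$, and $|\delta_bX_i|\le40$ for all $b$.

For $b\ge1$, let $E_b=\langle Y^{\tau_{b-1}}\,\delta_bY\rangle$, so that
$$\langle(\delta_bY)^2\rangle=Q^{\tau_b}-Q^{\tau_{b-1}}-2E_b .$$
Write $E_b^2$ as an average over two independent triples $(x,w,y)$ and $(x',w',y')$. By Lemma 2.2, the terms with $w\ne w'$ have mean zero. Hence $\mathbb E_0E_b^2\le4K^4/N$.

Let $\mathcal B$ be the event that $|E_b|>K^2/k$ for some $b$. By Markov's inequality, $\mathbb P_0(\mathcal B)\le4k^3/N$. Outside $\mathcal B$ we have $\langle(\delta_bY)^2\rangle\le4K^2/k$, and therefore
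$$\big\langle|\delta_bY|^3\big\rangle\le\frac{(2K)^3}{k}\qquad(1\le b\le k). \tag{6}$$

Now expand
$$\Psi=\sum_{\mathbf b\in\{0,\dots,k\}^k}\Psi_{\mathbf b},\qquad\Psi_{\mathbf b}=\Big\langle\prod_{i=0}^{k-1}\delta_{b_i}X_i\Big\rangle.$$
The terms with $b_{k-1}=0$ vanish, so we assume $b_{k-1}\ge1$.

**Step 2: sequences in order.** Suppose $b_0\ge b_1\ge\dots\ge b_{k-1}\ge1$. There are $\binom{2k-1}{k}\le4^k$ such sequences.

Split the indices $2\le i\le k-2$ into three classes according to $i\bmod3$. Within a class, the factors depend on disjoint triples of nodes and are therefore independent. Each is distributed as $\delta_{b_i}Y$. Outside $\mathcal B$, Hölder's inequality over the three classes and (6) give
$$\Big\langle\prod_{i=2}^{k-2}|\delta_{b_i}X_i|\Big\rangle\le\prod_{i=2}^{k-2}\big\langle|\delta_{b_i}Y|^3\big\rangle^{1/3}\le\big(2Kk^{-1/3}\big)^{k-3}.$$
The other three factors are each at most $2K$. On $\mathcal B$ we use $|\Psi_{\mathbf b}|\le40^k$. Thus
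$$\|\Psi_{\mathbf b}\|_2\le(40\epsilon)^kk^{1-k/3}+40^k\sqrt{4k^3/N}.$$

**Step 3: sequences out of order.** For any other sequence, let $i$ be the largest index with $b_i<b_{i+1}$, and put $b=b_{i+1}$. Then $b_j\le b$ for all $j\ge i$.

Fix $u_1,\dots,u_i$. This fixes the factors with $j<i$, whose product is at most $40^i$ in absolute value. Let $Z$ be the average of $\prod_{j\ge i}\delta_{b_j}X_j$ over $u_{i+1},\dots,u_k$. Write $Z^2$ as an average over two independent copies of these nodes.

Suppose that the $2(k-i)$ sampled nodes are distinct. The factors with $b_j<b$, which include both copies of factor $i$, are $\mathcal F_{\tau_{b-1}}$-measurable. The other factors are increments over block $b$ of processes that belong to disjoint sets of users, and there is at least one of them. By Lemma 2.2, the whole product has mean zero.

The sampled nodes fail to be distinct with probability at most $2k^2/N$. Hence $\|Z\|_2\le40^{k-i}\sqrt{2k^2/N}$. Averaging over $u_1,\dots,u_i$ gives
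$$\|\Psi_{\mathbf b}\|_2\le40^k\sqrt{2k^2/N}.$$

**Step 4: summing.** There are at most $(k+1)^k$ sequences in Step 3. Adding all the bounds, we obtain
$$\|\Phi\|_2\le(C_1\epsilon)^kk^{-k/3}+\frac{(C_1k)^k}{\sqrt N}.$$
Since $N\ge\frac12(k/\epsilon)^{3k}$, the second term is at most $\sqrt2\,(C_1\epsilon)^kk^{-k/2}$. This proves (5). ∎

*Proof of Theorem 4.3.* Assume condition 2. Then $M=\sum_kc_kB_k$ is finite for every $\epsilon$. The server draws $k$ with probability $c_kB_k/M$, runs Algorithm 1, and returns $M\,\mathrm{Re}\,z_v[0]$. By Theorems 3.2 and 4.1, this estimator is private, unbiased and bounded by $M$. So condition 1 holds.

Assume condition 1, and let $\sigma(\epsilon)$ bound the standard deviation. Applying Theorem 4.2 with large $n$ gives $c_k(k^{1/3}/C\epsilon)^k\le\sigma(\epsilon)$ for all $k\ge3$. Thus $\limsup_k k^{1/3}c_k^{1/k}\le C\epsilon$ for every $\epsilon$, which is condition 2.

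Conditions 2 and 3 are equivalent by the classical formula for the type of an entire function with nonnegative coefficients [5, Chapter 2]:
$$\limsup_{k\to\infty}k\,c_k^{3/k}=3e\,\limsup_{x\to\infty}x^{-3}\log f(x).$$
Note that condition 2 by itself makes $f$ entire. ∎

### 4.3 Bias and Variance for Katz Centrality

#### 4.3.1 Theorems

Theorem 4.2 uses only paths that are very short compared with $n$. For Katz centrality, a different argument lets us use paths through almost all of the nodes. In this subsection we fix $D\ge2$, $0<\alpha<1/D$ and $\epsilon$, and the asymptotic notation hides constants that depend on them.

**Theorem 4.4.** Every estimator of $Katz[v]$ that is unbiased on $\mathbb G_{n,2}$ satisfies, on every $G\in\mathbb G_{n,D}$,
$$\mathbb E_G\big|\widetilde{Katz}[v]-Katz[v]\big|\;\ge\;n^{n/4}\,e^{-O(n)}.$$

A trusted curator does far better. Let $A$ and $A'$ be the adjacency matrices of graphs in $\mathbb G_{n,D}$ that differ in one edge. Their Katz vectors differ by
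$$\alpha(I-\alpha A')^{-1}(A'-A)(I-\alpha A)^{-1}\mathbf 1,$$
whose entries are at most $\alpha/(1-\alpha D)^2$ in absolute value. The curator can extend $Katz[v]$ to all graphs with the same sensitivity and add Laplace noise, as in [15]. The result is unbiased on $\mathbb G_{n,D}$ and has variance $O(1)$.

Next we allow some bias. Let $\sigma(n,\beta)$ be the infimum of the worst-case standard deviation on $\mathbb G_{n,D}$, taken over estimators of $Katz[v]$ with bias at most $\beta$ on $\mathbb G_{n,D}$.

**Theorem 4.5.** Let $0\le\beta<1$ and $\ell=\min\{n,\ln(1/\beta)\}$. For all sufficiently large $\ell$,
$$\sigma(n,\beta)=\exp\big(\Theta(\ell\ln\ell)\big).$$

In particular, $\sigma(n,0)=n^{\Theta(n)}$. Even bias $1/n$ forces standard deviation $n^{\Theta(\log\log n)}$. So no protocol can make the bias of [4] negligible while keeping the variance moderate.

#### 4.3.2 Proofs

**Lemma 4.6.** Let $2\le m\le n/2$, and let $\widetilde F$ have bias at most $\beta$ on $\mathbb G_{n,2}$. For every real $a$,
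$$\mathbb E_0|\widetilde F-a|\;\ge\;\frac{(m-1)!\,(c_{2m-2}-m\beta)}{e^{4\epsilon m}\,m^{m/2}}.$$

*Proof.* Choose distinct nodes $x_1,\dots,x_m,y_1,\dots,y_m$ with $y_1=v$. For a permutation $\pi$ of $[m]$, let $G_\pi$ have the edges $x_iy_i$ for $i\ge2$ and the edges $y_ix_{\pi(i)}$ for all $i$. An edge listed twice is included once. Then $G_\pi\in\mathbb G_{n,2}$. We apply Lemma 2.3 to the measure that puts weight $\mathrm{sgn}(\pi)$ on $G_\pi$.

The lists of $y_i$ and $x_{\pi(i)}$ are both determined by the pair $(i,\pi(i))$. Let $M_{i,\pi(i)}$ be the product of the likelihood ratios of these two users. This defines a random $m\times m$ matrix $M$, whose entries are at most $e^{4\epsilon}$ by (2). We have $\Lambda_{G_\pi}=\prod_iM_{i,\pi(i)}$, and so $\Phi=\det M$. Hadamard's inequality gives, for almost every transcript,
$$|\Phi|\le e^{4\epsilon m}\,m^{m/2}.$$

Suppose that the cycle of $\pi$ through $1$ has length $j$. Then the component of $v$ is a path on $2j$ nodes with $v$ at one end. Hence $F_{G_\pi}[v]=g(j)$ for some function $g$.

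Fix this cycle and sum $\mathrm{sgn}(\pi)$ over all permutations of the other $m-j$ indices. The sum is zero unless $j\ge m-1$. There are $(m-1)!$ permutations with $j=m$ and $(m-1)!$ with $j=m-1$, and these two families have opposite signs. Therefore
$$\Big|\sum_\pi\mathrm{sgn}(\pi)F_{G_\pi}[v]\Big|=(m-1)!\,\big(g(m)-g(m-1)\big)\ge(m-1)!\,c_{2m-2}.$$
The inequality holds because the longer path contains every walk of the shorter one, and also a new walk of length $2m-2$. The total absolute weight is $m!$, so Lemma 2.3 gives the claim. ∎

*Proof of Theorem 4.4.* Apply Lemma 4.6 with $m=\lfloor n/2\rfloor$, $\beta=0$, $c_{2m-2}=\alpha^{2m-2}$ and $a=Katz_G[v]$. Its right side is $m^{m/2}e^{-O(m)}=n^{n/4}e^{-O(n)}$. By (2) we have $\Lambda_G\ge e^{-\epsilon Dn}$, so passing from $\mathbb E_0$ to $\mathbb E_G$ loses only a factor $e^{O(n)}$. ∎

*Proof of Theorem 4.5.* For the lower bound, take
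$$m=\Big\lfloor\min\Big\{\frac n2,\ \frac{\ln(1/\beta)}{2\ln(2/\alpha)}\Big\}\Big\rfloor=\Theta(\ell).$$
Then $\beta\le(\alpha/2)^{2m}$, and so $m\beta\le\alpha^{2m-2}/2$. Lemma 4.6 with $a=\mathbb E_0\widetilde F$ shows that the standard deviation on $G_0$ is at least $m^{m/2}e^{-O(m)}$.

For the upper bound, first suppose $\ln(1/\beta)\le n$. Truncating the Katz series after $S$ terms introduces bias at most $(\alpha D)^{S+1}/(1-\alpha D)$. This is at most $\beta$ for some $S=O(\ell)$. Apply the estimator from the proof of Theorem 4.3 to the truncated series. Its output is bounded by $\sum_{k\le S}\alpha^kB_k=\exp(O(\ell\ln\ell))$.

Otherwise $\ell=n$, and we use randomized response on whole lists. There are $q\le(n+1)^D$ lists of size at most $D$. Each user truncates their list to size $D$. They report it with probability $p=\epsilon/(2q)$, and report a uniformly random list of size at most $D$ otherwise. The likelihood ratio is at most $1+pq/(1-p)\le e^\epsilon$.

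The quantity
$$\xi_u(a)=\frac1p\Big(\mathbf 1[u\text{ reports }a]-\frac{1-p}{q}\Big)$$
has mean $\mathbf 1[a_u=a]$, and $\sum_a|\xi_u(a)|\le2/p$. By independence,
$$\sum_{G'\in\mathbb G_{n,D}}Katz_{G'}[v]\prod_u\xi_u(\eta_{G'}(u))$$
is unbiased. It is bounded by $(2/p)^n/(1-\alpha D)=n^{O(n)}$. ∎

### 4.4 Variance without a Degree Bound

Algorithm 1 is unbiased on $\mathbb G_{n,D}$, whereas the unclipped algorithm of [4] is unbiased on all graphs. We now show that this stronger property is what forces the factor $H_n^{k-1}$ in (1).

**Theorem 4.7.** Fix $k\ge1$ and $\epsilon$. Among estimators of $P^{(k)}[v]$ that are unbiased on all $n$-node graphs, the optimal standard deviation on $G_0$ is $\Theta(H_n^{k-1})$.

*Proof.* For the upper bound we use the unclipped algorithm. On $G_0$, its output is a Laplace variable whose scale is $(k/\epsilon)^k$ times a product of $k-1$ independent factors. Each factor is the maximum of $n$ standard exponential variables and has second moment $H_n^2+\sum_{j\le n}j^{-2}$. The variance is therefore $O(H_n^{2k-2})$.

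For the lower bound we use the standard second-moment calculation for a planted clique. Let $d$ be the largest integer with $(d+1)^2e^{\epsilon d}\le n-1$, so that $d\sim(\ln n)/\epsilon$. Let $U$ be a uniformly random $(d+1)$-subset of $[n]\setminus\{v\}$. Let $G_U$ be the clique on $U$, and let $G_U^+$ be $G_U$ with an edge from $v$ to the first node of $U$.

Then $P^{(k)}[v]$ is zero in $G_U$ and at least $d^{k-1}$ in $G_U^+$. By privacy, $\Phi=\langle\Lambda_{G_U^+}-\Lambda_{G_U}\rangle$ satisfies
$$|\Phi|\le(e^{2\epsilon}-1)\,\langle\Lambda_{G_U}\rangle .$$

Let $U'$ be an independent copy of $U$. In the product $\Lambda_{G_U}\Lambda_{G_{U'}}$, each user of $U\cap U'$ has two factors. Bound one of them by $e^{\epsilon d}$. What remains has one factor per user, so it has mean one. Hence
$$\mathbb E_0\langle\Lambda_{G_U}\rangle^2\le\big\langle e^{\epsilon d|U\cap U'|}\big\rangle\le\Big(1+\frac{(d+1)e^{\epsilon d}}{n-1}\Big)^{d+1}\le e .$$
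The middle inequality holds because a given $j$-set lies in $U'$ with probability at most $((d+1)/(n-1))^j$.

Thus $\|\Phi\|_2\le11\epsilon$. By Lemma 2.3, the standard deviation on $G_0$ is at least $d^{k-1}/(11\epsilon)$. ∎

### 4.5 Directed Graphs

Suppose now that each user holds only their out-neighbors, and that $D\ge1$ bounds the out-degree. A user no longer knows their predecessor on a walk, and the exponent changes.

**Theorem 4.8.** For directed graphs and $n\ge k+1$, the optimal worst-case standard deviation of an unbiased estimator of $P^{(k)}[v]$ lies between $(\sqrt k/(C\epsilon))^k$ and $(80D\sqrt k/\epsilon)^k$. Theorem 4.3 holds with $k^{1/2}$ in place of $k^{1/3}$ and $x^2$ in place of $x^3$.

*Proof.* Run Algorithm 1 with every position treated as spare and with $\gamma_u[i]=k^{-1/2}$. The proof of Theorem 3.2 is unchanged. Lemma 3.1 gives $\mathbb E\,z_v[0]=(\rho/(D\sqrt k))^kP^{(k)}[v]$, which yields the upper bound.

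For the lower bound, let $m=k+1$ and $v=1$. For a permutation $\pi$ of $[m]$, give user $i\le m$ the list $\{\pi(i)\}\setminus\{1,i\}$, and give all other users empty lists. If the cycle through $1$ has length $j$, then $F[v]=c_1+\dots+c_{j-1}$. As in Lemma 4.6, the signed sum of these values has absolute value $k!\,c_k$, and $\Phi=\det M$.

The entries of $M$ now lie in $[e^{-\epsilon},e^\epsilon]$. Subtracting the first column from the others makes their entries at most $3\epsilon$ in absolute value. Hadamard's inequality then gives $|\Phi|\le e\,(3\epsilon)^km^{m/2}$. By Lemma 2.3, every unbiased estimator of $F[v]$ has standard deviation at least $c_k(\sqrt k/(C\epsilon))^k$ on $G_0$.

The proof of Theorem 4.3 now applies with these two bounds and the type formula for order two. ∎

## 5 Conclusion

We have determined which parts of the blow-up (1) are forced by unbiasedness. The factor $H_n^{k-1}$ is necessary for estimators that are unbiased on all graphs, and a degree bound removes it. On bounded-degree graphs, the factor $k^k$ can be reduced to $k^{k/3}$ and no further. As a result, centralities whose weights decay quickly enough can be published without bias, while Katz centrality cannot be published with both negligible bias and useful variance.

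Three questions remain open. We have not determined the optimal dependence on $D$ in Theorem 4.1, or the constants in the exponent of Theorem 4.5. Our lower bounds also rely on pure privacy, and we do not know the corresponding trade-off under approximate privacy.
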